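\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Exponential Consistency of Single-Linkage Clustering of Data Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the nonparametric problem of grouping $M$ i.i.d. data sequences with unknown distributions into $K$ clusters. Singh, Rajagopalan and Bhashyam proved that single-linkage clustering (SLINK) and its sequential version (SLINK-SEQ) are exponentially consistent when the largest gap inside a cluster ($d_I$) is less than the smallest distance between clusters ($d_H$). We derive both results from one deterministic inequality: if all estimated distances are accurate to within $\Delta$ and SLINK is wrong, then the smallest distance between its output clusters is at least $d_H-\Delta$ and at most $d_I+\Delta$. First, an elementary tail bound for $\Delta$ gives the fixed sample size theorem. The exponent is unchanged, the bound holds for every sample size, and the prefactor falls from exponential in $M$ to $2M$. Then, summing the same tail bound over time gives the sequential theorem with a larger exponent, without any almost sure limit or uniform integrability argument.
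\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that $M$ data sequences are observed, each made up of independent and identically distributed (i.i.d.) samples from an {\em unknown} distribution. The distributions form $K$ clusters, and the task is to find out which sequences belong together. With no parametric model available, one estimates the distance between each pair of distributions and gives the estimates to a clustering algorithm. The usual distances are the maximum mean discrepancy (MMD) \cite{gretton} and the Kolmogorov-Smirnov distance (KSD). The number of samples is chosen beforehand in the fixed sample size (FSS) setting, and by a stopping rule in the sequential (SEQ) setting. In both, the goal is an error probability that is exponentially small in the (expected) number of samples.

Such guarantees were obtained for $k$-medoids clustering in \cite{kmed}, for linkage-based clustering in \cite{linkage}, and for sequential $k$-medoids clustering in \cite{seqkmed}. These works require every cluster to have diameter less than the minimum inter-cluster distance $d_H$. Singh, Rajagopalan and Bhashyam \cite{srb} showed that, for single-linkage clustering (SLINK), it is enough that the largest gap $d_I$ inside a cluster be less than $d_H$. They proved this in the FSS setting \cite[Thm.~1]{srb} and for their sequential algorithm SLINK-SEQ \cite[Thm.~5]{srb}.

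The FSS proof in \cite{srb} introduces empirical versions of $d_I$ and $d_H$, compares each with an intermediate threshold, and takes a union bound over all ways of cutting a cluster in two. It relies on two lemmas deduced from \cite[Thm.~7]{gretton}, whose bias term makes them valid only for large sample sizes. The SEQ proof follows \cite{seqkmed,outlier}. It tracks these ranges of validity through several auxiliary constants, and it reaches the expected stopping time through an almost sure limit and uniform integrability.

Among later works, \cite{spectral} adapts this scheme to spectral clustering, using the event that all distance estimates are accurate at once. A similar event is used in \cite{khalifa} to analyze single linkage for Markov chains under a diameter condition. Kernel clustering with bandit feedback, with one distribution per cluster, is studied in \cite{thuot}. We are not aware of an earlier simplification of the proofs in \cite{srb}.

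Our contributions are the following.
\begin{itemize}
\item We bound the minimum inter-cluster distance of a {\em wrong} SLINK output from both sides (Lemma~\ref{lem:spacing}). Comparing the two sides proves the FSS theorem, with no enumeration of cuts and no separate correctness proof for SLINK.
\item The quantity so bounded is also the statistic on which SLINK-SEQ stops. Hence the expected stopping time and the error probability each reduce to a single sum, and the resulting bounds hold for every value of the threshold parameter.
\item We recover all five theorems of \cite{srb}, under the same numbers and with constants that are at least as good. For MMD, the proof is complete without any quoted concentration inequality. For KSD, where \cite{srb} omits the proof, we quote only the Dvoretzky-Kiefer-Wolfowitz inequality.
\end{itemize}

The ingredients are known, and the simplification lies in how they are combined. The lower bound in Lemma~\ref{lem:spacing} is the textbook argument that single linkage maximizes the spacing between clusters \cite[Sec.~4.7]{kt}, and (\ref{eqn:stable}) is an instance of the stability of single linkage \cite{cm}. The observation behind the upper bound, that a wrong output splits a true cluster, appears in the proof of \cite[Thm.~3]{srb}. That proof also separates early and late stopping times, as we do. The tail bound for MMD is a case of an inequality of Pinelis \cite{pinelis}, which we reprove using his $\cosh$ moment and Hoeffding's convexity argument \cite{hoeffding}.

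Section~\ref{sec:model} sets up the model, and Table~\ref{tab:notation} lists the notation. Sections~\ref{sec:fss} and~\ref{sec:seq} treat the FSS and SEQ settings, and Section~\ref{sec:conclusions} concludes. The tail bound is proved in the Appendix.

\begin{table}[t]
\caption{Notation}
\label{tab:notation}
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|p{6.2cm}|}
\hline
\textbf{Symbol} & \textbf{Meaning} \\ \hline
$M$, $K$ & Numbers of sequences and of clusters \\ \hline
$P_k$, $C_k(n)$ & True clusters, and SLINK output at time $n$ \\ \hline
$d_H$, $d_I$ & Smallest distance between true clusters, and largest gap inside one \\ \hline
$g$ & The margin $(d_H-d_I)/2$ \\ \hline
$\Delta_n$ & Largest error among the distance estimates \\ \hline
$\Gamma_n$ & Smallest estimated distance between output clusters \\ \hline
$\beta$ & $1/(16\mathbb{G})$ for MMD, and $1/2$ for KSD \\ \hline
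$N$, $C$ & Stopping time and threshold parameter \\ \hline
\end{tabular}
\end{table}

\section{System Model and Preliminaries}
\label{sec:model}

\subsection{Clustering problem setup}
For $1\le i\le M$, sequence $i$ consists of i.i.d. samples $X^{(i)}_1,X^{(i)}_2,\ldots$ from a distribution $p_i$. The true clusters $P_1,\ldots,P_K$ partition $\{1,\ldots,M\}$ into nonempty sets, and $K\ge2$ is known. An algorithm errs if the partition it returns differs from this one, and $P_e$ is the probability that it does so. Independence between different sequences will not be needed.

\subsection{Consistency and exponential consistency}
An FSS algorithm with $n$ samples per sequence is consistent if $P_e\to0$ as $n\to\infty$. It is exponentially consistent if there are $a,b>0$ such that $P_e\le ae^{-bn}$ for all large $n$.

A sequential algorithm with parameter $C$ and stopping time $N$ is consistent if $P_e\to0$ as $C\to\infty$. It is exponentially consistent if, moreover, $\mathbb{E}[N]\le(1+o(1))(-\ln P_e)/\alpha$ for some $\alpha>0$.

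\subsection{Distances between data sequences}
Both distances, and their estimates from $n$ samples, have the form
\begin{equation}
d(i,j)=\|\mu_i-\mu_j\|,\qquad \hat d(i,j,n)=\|\hat\mu_{i,n}-\hat\mu_{j,n}\|.
\label{eqn:norm}
\end{equation}
For KSD, the samples are real, $\mu_i$ and $\hat\mu_{i,n}$ are the true and empirical distribution functions, and the norm is the supremum norm.

For MMD, let $\kappa$ be a measurable positive definite kernel with $0\le\kappa(x,y)\le\mathbb{G}$. Its feature map $\phi$ takes values in a separable Hilbert space and satisfies $\langle\phi(x),\phi(y)\rangle=\kappa(x,y)$. We use the norm of that space and set
\[
\mu_i=\mathbb{E}[\phi(X^{(i)}_1)],\qquad \hat\mu_{i,n}=\frac1n\sum_{l=1}^n\phi(X^{(i)}_l).
\]
Then $\hat d$ is the biased MMD estimate of \cite{gretton}, which is the estimate analyzed in \cite{srb}.\footnote{The double sum in \cite[Eq.~(2)]{srb} equals $\hat d^{\,2}$. The recursive update and the concentration bounds of that paper concern its square root.}

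In either case, we write
\[
\Delta_n=\max_{i,j}|\hat d(i,j,n)-d(i,j)|.
\]

\subsection{Cluster distances: $d_H$ and $d_I$}
As in \cite{srb}, let
\begin{align*}
d_H&=\min_{k\ne l}\ \min_{i\in P_k,\,j\in P_l}d(i,j),\\
d_I&=\max_k\ \max_{\emptyset\ne A\subsetneq P_k}\ \min_{i\in A,\,j\in P_k\setminus A}d(i,j),
\end{align*}
with $d_I=0$ if every cluster is a singleton. The following is assumed throughout.
\begin{assumption}
$d_I<d_H$, that is, $g:=(d_H-d_I)/2>0$.
\end{assumption}

\section{Exponential consistency of SLINK in the fixed sample size setting}
\label{sec:fss}

\subsection{SLINK clustering of data sequences}
SLINK begins with $M$ singleton clusters. At each step, it picks a pair $(u,v)$ that minimizes $\hat d(u,v,n)$ among pairs lying in different current clusters, and merges those two clusters. We call such a pair a {\em link}. Ties may be broken in any way. The algorithm ends when $K$ clusters $C_1(n),\ldots,C_K(n)$ remain. Let $E_n$ be the event that this partition is wrong, and let
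\[
\Gamma_n=\min_{k\ne l}\ \min_{i\in C_k(n),\,j\in C_l(n)}\hat d(i,j,n).
\]

\subsection{SLINK with inexact distances}
The next lemma is deterministic, and it contains everything that we use about SLINK.

\begin{lemma}
\label{lem:spacing}
If $E_n$ occurs, then
\begin{equation}
d_H-\Delta_n\ \le\ \Gamma_n\ \le\ d_I+\Delta_n.
\label{eqn:key}
\end{equation}
\end{lemma}
\begin{proof}
The output and the true partition are different and both have $K$ blocks, so neither refines the other.

Since the output does not refine the true partition, some link $(u,v)$ joins two different true clusters. The pair attaining $\Gamma_n$ is never merged, so it was a candidate when $(u,v)$ was picked. Hence
\[
\Gamma_n\ge\hat d(u,v,n)\ge d_H-\Delta_n.
\]

Since the true partition does not refine the output, some $A=P_k\cap C_l(n)$ is a nonempty proper subset of $P_k$. By the definition of $d_I$, there are $i\in A$ and $j\in P_k\setminus A$ with $d(i,j)\le d_I$. They lie in different output clusters, so
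\[
\Gamma_n\le\hat d(i,j,n)\le d_I+\Delta_n.\qedhere
\]
\end{proof}

\subsection{SLINK consistency with estimated distances}
Set $\beta=1/(16\mathbb{G})$ for MMD and $\beta=1/2$ for KSD. Our only probabilistic input is Lemma~\ref{lem:tail} in the Appendix, which says that
\begin{equation}
\mathbb{P}[\sqrt n\,\Delta_n\ge z]\le2Me^{-\beta z^2}\qquad(n\ge1,\ z>0).
\label{eqn:tail}
\end{equation}

\begin{theorem}
\label{thm:fss}
Let $d_I<d_H$ and $b_f=\beta g^2$. For every $n\ge1$, the error probability of SLINK satisfies
\[
P_e\le2Me^{-b_fn}.
\]
\end{theorem}
\begin{proof}
By (\ref{eqn:key}), an error forces $\Delta_n\ge g$. Apply (\ref{eqn:tail}) with $z=g\sqrt n$.
\end{proof}

\begin{remark}
For MMD, $b_f=(d_H-d_I)^2/(64\mathbb{G})$, which is the exponent of \cite[Remark~1]{srb}. The bound proved there has prefactor at least $K2^{M+2}$ and requires $n>256\mathbb{G}/(d_H-d_I)^2$.
\end{remark}

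\begin{remark}
If $K$ is unknown, one can merge for as long as a link shorter than a level $\tau\in(d_I,d_H)$ is available. A wrong output then has a link between two true clusters or splits a true cluster. As in Lemma~\ref{lem:spacing}, this gives $d_H-\Delta_n<\tau$ or $\tau\le d_I+\Delta_n$. So Theorem~\ref{thm:fss} holds for this variant with $g$ replaced by $\min\{d_H-\tau,\tau-d_I\}$.\footnote{The choice $\tau=d_H$, mentioned but not analyzed in \cite{srb}, has to be excluded. Take $M=K=2$, with $p_1$ the point mass at $0$ and $p_2$ uniform on $\{0,1\}$. Then $\hat d(1,2,n)$ is $2d_H$ times the sample mean of sequence $2$, which is below $d_H$ with probability tending to $1/2$.}
\end{remark}

\section{Sequential nonparametric clustering}
\label{sec:seq}

The algorithm SLINK-SEQ of \cite{srb} has a parameter $C>0$. It takes one more sample from every sequence at each time, stops at
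\[
N=\inf\{n\ge2:\ \Gamma_n\ge C/\sqrt n\},
\]
and returns $C_1(N),\ldots,C_K(N)$. We write $P_{\max}$ for the supremum of its error probability over all choices of distributions and true clusters with the given $M$, $K$, $d_I$ and $d_H$.

\subsection{Analysis of SLINK-SEQ}
Whether or not the output at time $n$ is correct, we have
\begin{equation}
|\Gamma_n-d_H|\le\Delta_n.
\label{eqn:stable}
\end{equation}
On $E_n$, this follows from (\ref{eqn:key}) and $d_I<d_H$. Outside $E_n$, the numbers $\Gamma_n$ and $d_H$ are the minima of $\hat d$ and $d$ over the same set of pairs.

We first bound the expected stopping time.

\begin{theorem}
\label{thm:time}
Let $\sigma=\sqrt{(1+\ln(2M))/\beta}$. For every $C>0$,
\[
\mathbb{E}[N]\le2+\frac{(C+\sigma)^2}{d_H^2}.
\]
In particular, $\mathbb{P}[N<\infty]=1$.
\end{theorem}
\begin{proof}
Let $Z=\sqrt{(W+\ln(2M))/\beta}$, where $W$ is exponential with mean $1$. Then $\mathbb{E}[Z^2]=\sigma^2$, and $\mathbb{P}[Z\ge z]=\min\{1,2Me^{-\beta z^2}\}$ for $z>0$. Thus (\ref{eqn:tail}) gives $\mathbb{P}[\sqrt n\,\Delta_n\ge z]\le\mathbb{P}[Z\ge z]$ for every real $z$.

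If $N>n\ge2$, then $\sqrt n\,\Gamma_n<C$, so $\sqrt n\,\Delta_n\ge d_H\sqrt n-C$ by (\ref{eqn:stable}). Therefore
\begin{align*}
\mathbb{E}[N]&=2+\sum_{n\ge2}\mathbb{P}[N>n]
\le2+\sum_{n\ge2}\mathbb{P}\left[\frac{(C+Z)^2}{d_H^2}\ge n\right]\\
&\le2+\frac{\mathbb{E}[(C+Z)^2]}{d_H^2}\le2+\frac{(C+\sigma)^2}{d_H^2},
\end{align*}
where the last step uses $\mathbb{E}[Z]\le\sigma$.
\end{proof}

Next, we bound the error probability.

\begin{theorem}
\label{thm:error}
For every $C>0$, with $n_0=C^2/(d_I+g)^2$,
\[
P_{\max}\le2M\left(n_0+\frac1{b_f}\right)e^{-b_fn_0}.
\]
In particular, $P_{\max}\to0$ as $C\to\infty$.
\end{theorem}
\begin{proof}
Suppose that $N=n$ and $E_n$ occurs. Then (\ref{eqn:key}) gives $\sqrt n\,\Delta_n\ge g\sqrt n$. If $n\le n_0$, then (\ref{eqn:key}) and $\sqrt n\,\Gamma_n\ge C$ also give
\[
\sqrt n\,\Delta_n\ge C-d_I\sqrt n\ge C-d_I\sqrt{n_0}=g\sqrt{n_0}.
\]
So $\sqrt n\,\Delta_n\ge g\sqrt{\max\{n,n_0\}}$ in all cases. Summing (\ref{eqn:tail}) over $n$, we obtain
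\[
P_e\le2M\sum_{n\ge1}e^{-b_f\max\{n,n_0\}}\le2M\int_0^\infty e^{-b_f\max\{x,n_0\}}\,dx.
\]
The integral equals $(n_0+1/b_f)e^{-b_fn_0}$. The bound depends on the problem only through $M$, $d_I$ and $d_H$, so it holds for $P_{\max}$.
\end{proof}

Exponential consistency follows from these two bounds alone. We include the next theorem only to recover \cite[Thm.~4]{srb} as well.

\begin{theorem}
\label{thm:l1}
$\mathbb{E}\bigl[\,|N/C^2-1/d_H^2|\,\bigr]\to0$ as $C\to\infty$.
\end{theorem}
\begin{proof}
Put $m=C^2/d_H^2$ and fix $\epsilon\in(0,1)$. If $N=n\le(1-\epsilon)^2m$, then (\ref{eqn:stable}) gives $\sqrt n\,\Delta_n\ge C-d_H\sqrt n\ge\epsilon C$. There are at most $m$ such values of $n$, and for larger $N$ we have $1-N/m\le2\epsilon$. So, by (\ref{eqn:tail}),
\[
\mathbb{E}[(1-N/m)^+]\le2\epsilon+2Mme^{-\beta\epsilon^2C^2}=2\epsilon+o(1).
\]
Theorem~\ref{thm:time} gives $\mathbb{E}[N/m]\le1+o(1)$. Since $|x-1|=x-1+2(1-x)^+$, we get $\mathbb{E}[|N/m-1|]\le4\epsilon+o(1)$, and $\epsilon$ is arbitrary.
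\end{proof}

\begin{theorem}
\label{thm:seq}
As $C\to\infty$, SLINK-SEQ satisfies
\[
\mathbb{E}[N]\le\frac{-\ln P_{\max}}{\alpha}(1+o(1)),\quad
\alpha=\beta d_H^2\left(\frac{d_H-d_I}{d_H+d_I}\right)^2.
\]
Hence it is exponentially consistent.
\end{theorem}
\begin{proof}
We have $b_fn_0=\alpha C^2/d_H^2$. So Theorem~\ref{thm:error} gives $-\ln P_{\max}\ge\alpha C^2/d_H^2-O(\ln C)$, while Theorem~\ref{thm:time} gives $\mathbb{E}[N]\le C^2/d_H^2+O(C)$.
\end{proof}

\begin{remark}
Let $\theta=d_I/d_H$. The MMD exponent in the proof of \cite[Thm.~5]{srb} is at most $\beta d_H^2\delta^2$, where $0<\delta<1-\sqrt\theta$. Our $\alpha$ is larger for every such $\delta$, because
\[
\frac{d_H-d_I}{d_H+d_I}=\frac{1-\theta}{1+\theta}\ge\frac{1-\theta}{1+\sqrt\theta}=1-\sqrt\theta.
\]
\end{remark}

\section{Conclusions}
\label{sec:conclusions}
We gave a short proof of the results of \cite{srb} on SLINK and SLINK-SEQ under the condition $d_I<d_H$. A wrong output must both join two true clusters and split one, and this confines $\Gamma_n$ to the interval in (\ref{eqn:key}). The error probabilities and the stopping time are then controlled by the tail of $\Delta_n$ alone.

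The guaranteed sequential exponent exceeds the guaranteed FSS exponent by the factor $\alpha/b_f=4d_H^2/(d_H+d_I)^2\in(1,4]$. This agrees in direction with the simulations in \cite{srb}. It compares two bounds, however, and we do not claim that either exponent is the true one. Determining the true exponents would be of interest.

\appendices
\section{Concentration of the distance estimates}

\begin{lemma}
\label{lem:tail}
Inequality (\ref{eqn:tail}) holds for MMD with $\beta=1/(16\mathbb{G})$ and for KSD with $\beta=1/2$.
\end{lemma}
\begin{proof}
By (\ref{eqn:norm}) and the triangle inequality, $\Delta_n\le2\max_i\|\hat\mu_{i,n}-\mu_i\|$. It is therefore enough to show, for each $i$, that
\begin{equation}
\mathbb{P}\bigl[\sqrt n\,\|\hat\mu_{i,n}-\mu_i\|\ge z/2\bigr]\le2e^{-\beta z^2}.
\label{eqn:one}
\end{equation}

{\em MMD.} Let $X,X'$ be independent samples from $p_i$. The vector $S_n=n(\hat\mu_{i,n}-\mu_i)$ is a sum of $n$ independent copies of $\xi=\phi(X)-\mu_i$. We have $\mathbb{E}[\xi]=0$. Also $\|\xi\|\le r:=\sqrt{2\mathbb{G}}$, since for every $x$,
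\[
\|\phi(x)-\mu_i\|^2=\kappa(x,x)-2\mathbb{E}[\kappa(x,X)]+\mathbb{E}[\kappa(X,X')]\le2\mathbb{G}.
\]
For a fixed vector $s$,
\[
\|s+\xi\|^2\le U:=\|s\|^2+2\langle s,\xi\rangle+r^2.
\]
The variable $U$ lies between $(\|s\|-r)^2$ and $(\|s\|+r)^2$, and its mean is the midpoint of these two values. For $\lambda>0$, the function $u\mapsto\cosh(\lambda\sqrt u)$ is a power series with nonnegative coefficients, so it is increasing and convex on $[0,\infty)$. Bounding it by its chord gives
\begin{align*}
\mathbb{E}[\cosh(\lambda\|s+\xi\|)]
&\le\tfrac12\cosh(\lambda\|s\|-\lambda r)\\
&\qquad+\tfrac12\cosh(\lambda\|s\|+\lambda r)\\
&=\cosh(\lambda\|s\|)\cosh(\lambda r).
\end{align*}
Conditioning on $S_{n-1}$ and iterating down to $S_0=0$, we get
\[
\mathbb{E}[\cosh(\lambda\|S_n\|)]\le\cosh^n(\lambda r)\le e^{n\lambda^2r^2/2}=e^{n\lambda^2\mathbb{G}}.
\]
For $t>0$, Markov's inequality with $\lambda=t/(2n\mathbb{G})$ now yields
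\[
\mathbb{P}[\|S_n\|\ge t]\le2e^{n\lambda^2\mathbb{G}-\lambda t}=2e^{-t^2/(4n\mathbb{G})}.
\]
Taking $t=z\sqrt n/2$ proves (\ref{eqn:one}).

{\em KSD.} Let $\hat F_n$ be the empirical distribution function of $n$ i.i.d. samples from an arbitrary distribution function $F$. The Dvoretzky-Kiefer-Wolfowitz inequality, with Massart's constant \cite{massart}, states that $\mathbb{P}[\sqrt n\,\|\hat F_n-F\|_\infty>x]\le2e^{-2x^2}$ for all $n\ge1$ and $x>0$. Letting $x$ increase to $z/2$ proves (\ref{eqn:one}).
\end{proof}

\end{document}
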